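\documentclass[a4paper]{article}
\usepackage{amssymb, amsthm, amsmath}
\usepackage{dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Filt}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\I}{\mathds{1}}
\newcommand{\ep}{\epsilon}
\newcommand{\tp}{\mathsf{t}}
\newcommand{\lV}{\underline{V}}
\newcommand{\uV}{\overline{V}}
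\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\mr}{mid}

\title{On Recursive Dynkin Games with Unordered Payoff Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recursive Dynkin game is a zero-sum game in continuous time in which a move need not end the play, but may instantly carry it to another of finitely many states. Its payoff processes are continuous, square integrable and compatible with the payoff at the finite horizon, but they are not ordered. We determine exactly which filtrations give every such game a value in randomised strategies, uniformly over all sufficiently fine timings of the moves. It is necessary and sufficient that all martingales are continuous, and that no non-zero planar martingale started at the origin stays on three rays meeting there at equal angles. By a theorem of Tsirelson, Brownian filtrations have this property. The filtration of Walsh's Brownian motion does not. Under the same condition, we characterise the value by martingale inequalities and find a necessary and sufficient condition for all subgames to have a value in pure strategies.
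\end{abstract}

\section{Introduction}

In a \emph{Dynkin game} \cite{dynkin}, two players observe the same information and each of them chooses when to stop. The max-player receives $X$, $Y$ or $Z$, according to whether he stops before, after or together with the min-player. If $X\leq Z\leq Y$, the game has a value in pure strategies; see Lepeltier and Maingueneau \cite{lm}. For unordered payoffs, Laraki and Solan \cite{ls}, following Touzi and Vieille \cite{tv}, obtained a value in randomised strategies. Guo \cite{guo} then showed that pure strategies suffice in all subgames precisely when the value of the ordered game with barriers $X\wedge Z$ and $Y\vee Z$ stays between $X\wedge Y$ and $X\vee Y$. None of these results asks anything of the filtration beyond the usual conditions.

We ask what remains of this theory when a move may lead to another game of the same kind, with no limit on the number of moves. This gives a version of Everett's recursive games \cite{everett} with instantaneous transitions and random payoff processes. We call such games \emph{recursive Dynkin games}, or recursive games for short. Related continuous-time models restrain the moves in one way or another. Switching games \cite{ht,hmm} charge for them, and in the games with vanishing stage duration of \cite{sorin} the transitions occur at bounded rates. Here neither restraint is present.

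The answer turns out to depend on the filtration, and we identify the dependence exactly. Throughout, the states and actions are finite in number, the horizon is finite, and the payoff processes are continuous, square integrable and compatible with the final payoff (Definition \ref{def:game}). A value is an amount which both players can secure, up to $\ep$, under every sufficiently fine timing of the moves. The main result is Theorem \ref{thm:main}:
\begin{quote}
Every recursive game has a value if and only if all martingales are continuous and there is no non-zero three-legged spider martingale.
\end{quote}
Such a spider martingale is a planar martingale which starts at the origin and stays on three rays meeting there at equal angles. The same condition is necessary and sufficient for the values of all deterministic time discretisations, of all recursive games, to converge as the mesh vanishes. When it fails, a counterexample is provided by one of two fixed sets of rules, with four and six states.

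Spider martingales arose in the study of which filtrations are Brownian. Tsirelson \cite{tsirelson} and Barlow, \'Emery, Knight, Song and Yor \cite{beksy} showed that Brownian filtrations carry none. Walsh's Brownian motion is one, although every martingale of its filtration is a stochastic integral with respect to a single real Brownian motion \cite{bpy}. Martingale representation is therefore not enough for a value to exist.

Our second result, Theorem \ref{thm:pure}, carries Guo's criterion over to recursive games in the filtrations described above. All subgames have a value in pure strategies if and only if the one-round matrix games have pure saddle points along an explicit candidate process.

The core of the proof is a comparison principle, Proposition \ref{prop:diag}, which uses no Markov structure. Its model is a deterministic result of Descombes and Lang \cite[Proposition 4.3]{dl}: in a metric space of finite combinatorial dimension, if the distance to each fixed point is convex along two curves, then the distance between the curves is convex. Their proof uses the fact that a point of an interval has two sides. The absence of spider martingales is the stochastic substitute for this fact.

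Section \ref{sec:disc} sets up the games in discrete time. Section \ref{sec:cand} constructs two candidates for the value in an arbitrary filtration. Sections \ref{sec:mixed} and \ref{sec:pure} treat randomised and pure strategies. Running payoffs, costs per move and exactly optimal strategies are not considered.

\section{Discrete-Time Recursive Games}\label{sec:disc}

Fix $T<\infty$ and a probability space with a filtration $\FF=(\Filt_t)_{t\in[0,T]}$ satisfying the usual conditions. Martingales are taken to be c\`adl\`ag. For a finite set $K$, a subset $C\subseteq K$ and $x\in\R^K$, we write
\[
\tp_C(x):=\max_{k\in C}x(k),\qquad \tp(x):=\tp_K(x),\qquad |x|:=\tp(x)\vee\tp(-x),
\]
with $\tp_\emptyset=-\infty$. The set of maximisers of $x$ in $C$ is $\argmax_C x$, and $C$ is omitted when $C=K$. Vectors are ordered coordinatewise, and scalars are identified with constant vectors.

The rules of a game consist of a finite set $K$ of states, a possibly empty set $E\subset K$ of \emph{terminal} states, finite action sets $I$ and $J$, and transition probabilities $q(l\,|\,k,i,j)$ under which the terminal states are absorbing. Let $K_0:=K\setminus E$. For $x\in\R^K$ and $k\in K$, consider the matrix
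\[
x^k(i,j):=\sum_{l\in K}q(l\,|\,k,i,j)\,x(l).
\]
Its value in mixed actions is denoted by $\Phi x(k)$. We also set
\[
\Phi^-x(k):=\max_i\min_j x^k(i,j),\qquad \Phi^+x(k):=\min_j\max_i x^k(i,j).
\]

By a \emph{Shapley operator} we mean an order-preserving map $\Psi:\R^K\to\R^K$ which commutes with the addition of constants, fixes $0$, and leaves the coordinates in $E$ unchanged. The maps $\Phi^-\leq\Phi\leq\Phi^+$ are examples. Since $x\leq y+\tp(x-y)$, every Shapley operator satisfies
\begin{gather}\label{eq:nonexp}
\tp(\Psi x-\Psi y)\leq \tp(x-y).
\end{gather}
Its fixed point set $F(\Psi)$ is thus closed. It need not be convex; see \cite{agv} for the geometry of these sets.

\begin{definition}\label{def:game}
A \emph{recursive game} is given by rules as above, a continuous adapted $\R^E$-valued process $R$ with $\sup_t|R_t|\in L^2$, and a random vector $\xi\in L^2(\Filt_T;\R^K)$ such that
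\begin{gather}\label{eq:compat}
\xi=R_T \text{ on } E,\qquad \Phi\xi=\xi .
\end{gather}
The game is played in rounds, which take no time. In each round the max-player and the min-player simultaneously choose $i\in I$ and $j\in J$, and a new state is drawn from $q$. If a terminal state $e$ is reached at time $s$, the max-player receives $R_s(e)$. If none is reached, he receives $\xi(k)$, where $k$ is the last state.
\end{definition}

Condition \eqref{eq:compat} says that nothing is gained from extra rounds at the horizon. It plays the part of the usual convention $X_T=Y_T=Z_T$.

\begin{example}\label{ex:dynkin}
A Dynkin game has one non-terminal state and three terminal states, with $R=(X,Y,Z)$. Each player may stop or continue. If $v$ is the non-terminal coordinate, the one-round matrix is $\left(\begin{smallmatrix}Z&X\\ Y&v\end{smallmatrix}\right)$.
\end{example}

Fix a starting time $t<T$ and a starting state $k_0=k\in K_0$. A \emph{history} of length $m$ is a sequence $\eta=(k_0,i_1,j_1,k_1,\dots,i_m,j_m,k_m)$.

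\begin{definition}
A \emph{clock} $\theta$ with $N$ rounds assigns to each history $\eta$ of length $m<N$ a stopping time $\theta(\eta)$ with values in $[t,T]$, the date of round $m+1$. We require $\theta(\eta)\leq\theta(\eta')$ whenever $\eta'$ extends $\eta$. Each play thus has dates
\[
t=:\theta_0\leq\theta_1\leq\dots\leq\theta_N\leq\theta_{N+1}:=T.
\]
We write $|\theta|\leq\delta$ if consecutive dates always differ by at most $\delta$; the least such $\delta$ is the \emph{mesh}. The clock is \emph{deterministic} if the dates are constants.
\end{definition}

Given a clock, a \emph{strategy} assigns to each history $\eta$ an $\Filt_{\theta(\eta)}$-measurable mixed action. The lotteries for actions and transitions are independent of each other and of $\Filt_T$. For strategies $\alpha$ and $\beta$ of the two players, $\Gamma^k_t(\theta,\alpha,\beta)$ denotes the expected payoff given $\Filt_t$.

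For a deterministic clock $\pi=(t_1,\dots,t_N)$, the game is solved by backward induction. Put $v_{N+1}:=\xi$ and $v_m:=\Phi w_m$, where
\begin{gather}\label{eq:back}
w_m:=\E(v_{m+1}\,|\,\Filt_{t_m})\ \text{ on }K_0,\qquad w_m:=R_{t_m}\ \text{ on }E.
\end{gather}
By playing optimally in the matrices of $w_m$, each player secures
\[
V^\pi_t(k):=\E(v_1(k)\,|\,\Filt_t),
\]
which is therefore the value. No condition on $\FF$ is needed at this stage.

\section{Continuous-Time Recursive Games}

In continuous time no clock is given, and either player may call a round at any moment. A player can enforce a small mesh by calling rounds often, but cannot prevent the opponent from calling others.

A \emph{policy} is a family, indexed by the states, of progressively measurable processes with values in the mixed actions. It defines a strategy for every clock: use the action prescribed for the current date and state.

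\begin{definition}\label{def:value}
The \emph{maximin} and the \emph{minimax} of the subgame starting at $(t,k)$ are
\[
\esssup_{\text{policy }\alpha,\ \delta>0}\ \essinf_{|\theta|\leq\delta,\ \beta}\Gamma^k_t(\theta,\alpha,\beta)
\quad\text{and}\quad
\essinf_{\text{policy }\beta,\ \delta>0}\ \esssup_{|\theta|\leq\delta,\ \alpha}\Gamma^k_t(\theta,\alpha,\beta),
\]
where the inner extrema run over all clocks of mesh at most $\delta$ and all strategies. If they agree, the subgame has a \emph{value}. The \emph{pure} maximin, minimax and value are obtained by allowing only policies which take values in the pure actions.
\end{definition}

For any sequence of deterministic clocks $\pi_n$ with vanishing mesh, the definitions give
\begin{gather}\label{eq:sandwich}
\text{maximin}\ \leq\ \liminf_n V_t^{\pi_n}(k)\ \leq\ \limsup_n V_t^{\pi_n}(k)\ \leq\ \text{minimax}.
\end{gather}

\subsection{Candidates for the Value}\label{sec:cand}

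In this subsection $\FF$ is arbitrary, $\Psi$ is a Shapley operator with $\Psi\xi=\xi$, and $F:=F(\Psi)$. The following definition tests a process against constant fixed points, in the manner of B\'enilan's integral solutions \cite{benilan}.

\begin{definition}\label{def:sol}
A \emph{solution} for $\Psi$ is an adapted integrable process $V$ such that $V_T=\xi$, for each $t$ we have almost surely $V_t\in F$ and $V_t=R_t$ on $E$, and for all $p\in F$ and $t\leq s$,
\begin{align}
\tp(V_t-p)&\leq \E\Big(\tp(V_s-p)\vee\max_{t\leq u\leq s}\tp_E(R_u-p)\,\Big|\,\Filt_t\Big),\label{eq:sub}\\
\tp(p-V_t)&\leq \E\Big(\tp(p-V_s)\vee\max_{t\leq u\leq s}\tp_E(p-R_u)\,\Big|\,\Filt_t\Big).\label{eq:super}
\end{align}
\end{definition}

We construct solutions by a form of the stochastic Perron method of Bayraktar and S\^irbu \cite{bs}. The idea of reading a strategy from a vector $x\leq\Phi x$ goes back to Everett \cite{everett}.

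\begin{definition}\label{def:guar}
A \emph{lower guarantee} on $[t,T]$ is an adapted c\`adl\`ag $\R^K$-valued process $U$ with $\sup_s|U_s|\in L^2$ and the following properties.

\noindent (a) $U_T=\xi$ and, for all $s$, $U_s\leq\Psi U_s$ and $U_s=R_s$ on $E$.

\noindent (b) For some finite deterministic set $D\subset(t,T)$, the coordinates in $K_0$ of
\[
U_s+\sum_{d\in D,\ d\leq s}(\Psi U_d-U_d),\qquad s\in[t,T],
\]
are submartingales.

\emph{Upper guarantees} are defined with the reverse inequality and with supermartingales. The two classes are denoted by $\cU_t$ and $\cW_t$, and we set, coordinatewise,
\[
\lV_t:=\esssup_{U\in\cU_t}U_t,\qquad \uV_t:=\essinf_{W\in\cW_t}W_t .
\]
\end{definition}

Property (b) says that, on $K_0$ and whenever $u<u'$ and $(u,u')\cap D=\emptyset$,
\begin{gather}\label{eq:step}
U_u\leq\E(U_{u'}\,|\,\Filt_u)\ \text{ if }u'\notin D,\qquad U_u\leq\E(\Psi U_{u'}\,|\,\Filt_u)\ \text{ if }u'\in D.
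\end{gather}
By (a), the second inequality holds in both cases, so $D$ may always be enlarged. Since $\Psi$ preserves order, it follows that $\cU_t$ is closed under pairwise maxima. The restriction of $U\in\cU_t$ to $[s,T]$ belongs to $\cU_s$.

\begin{proposition}\label{prop:perron}
Both $\lV$ and $\uV$ are solutions for $\Psi$, and $\lV\leq\uV$.
\end{proposition}

\begin{proof}
We first extend a guarantee backwards in time. Let $t<s$, let $U\in\cU_s$, and let $p\in L^2(\Filt_t;\R^K)$ satisfy $p\leq\Psi p$. Put
\[
\zeta:=\tp(p-\Psi U_s)\vee\max_{t\leq u\leq s}\tp_E(p-R_u),\qquad M_u:=\E(\zeta\,|\,\Filt_u).
\]
For $u\in[t,s)$, define $U_u:=p-M_u$ on $K_0$ and $U_u:=R_u$ on $E$. Then $U_u\geq p-M_u$ in every coordinate. Hence $\Psi U_u\geq p-M_u$, which gives (a). Since $p-\zeta\leq\Psi U_s$, we obtain \eqref{eq:step} after adding $s$ to $D$; if $s=T$, nothing needs to be added because $\Psi\xi=\xi$. The extended process therefore lies in $\cU_t$, and
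\begin{gather}\label{eq:ext}
\lV_t\geq p-\E(\zeta\,|\,\Filt_t).
\end{gather}
The choice $p=0$, $s=T$ shows that $\cU_t$ is not empty.

Next let $U\in\cU_t$, $p\in F$ and $s>t$. By \eqref{eq:step} and \eqref{eq:nonexp}, the process
\[
\tp(U_u-p)\vee\max_{t\leq v\leq u}\tp_E(R_v-p)
\]
is a submartingale as $u$ runs through $\{t,s\}\cup(D\cap(t,s))$. So $U$ satisfies \eqref{eq:sub}. Taking $p=0$ and $s=T$ bounds $\lV_t$ from above by a square integrable variable. Since $U_s\leq\lV_s$, taking the supremum over $U$ shows that $\lV$ satisfies \eqref{eq:sub}.

As $\cU_s$ is closed under maxima, there are $U^n\in\cU_s$ with $U^n_s\uparrow\lV_s$. This gives $\lV_s\leq\Psi\lV_s$. Applying \eqref{eq:ext} to $U^n$ and a constant $p\in F$, and using $\Psi U^n_s\geq U^n_s$, we obtain \eqref{eq:super} in the limit.

Now let $t<T$ and $U\in\cU_t$, and apply \eqref{eq:ext} with $p=\Psi U_t$. As $s\downarrow t$, right-continuity and dominated convergence give $\zeta\to0$ in $L^1$. Hence $\lV_t\geq\Psi U_t$ for every $U\in\cU_t$, and so $\lV_t\geq\Psi\lV_t$. We have shown that $\lV$ is a solution. The proof for $\uV$ is symmetric.

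Finally, let $U\in\cU_t$ and $W\in\cW_t$ have a common set $D$. If $u<u'$ are consecutive points of $D\cup\{t,T\}$ and $U_{u'}\leq W_{u'}$, then \eqref{eq:step} and its counterpart for $W$ give $U_u\leq W_u$. By backward induction, $U_t\leq W_t$.
\end{proof}

The next lemma justifies the word guarantee.

\begin{lemma}\label{lem:verif}
Let $U\in\cU_t$. There are random variables $\ep_\delta$, decreasing to $0$ in $L^1$ as $\delta\downarrow0$, with the following property for all small $\delta$. Suppose that $|\theta|\leq\delta$ and that, in every round $m$, the mixed actions chosen by $\alpha$ and $\beta$ yield at least $\Psi U_{\theta_m}(k_{m-1})$ in the matrix $U_{\theta_m}^{k_{m-1}}$. Then
\[
\Gamma^k_t(\theta,\alpha,\beta)\geq U_t(k)-\E(\ep_\delta\,|\,\Filt_t).
\]
The symmetric statement holds for upper guarantees.
\end{lemma}

\begin{proof}
Let $\Delta:=\Psi U-U\geq0$ and $\ep_\delta:=\sum_{d\in D}\sup_{0\leq u\leq\delta}|\Delta_{d+u}-\Delta_d|$, where $\delta$ is smaller than all gaps in $D\cup\{T\}$. Write $\chi_m:=\I_{\{k_{m-1}\in K_0\}}$. The payoff minus $U_t(k)$ equals
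\[
\sum_{m=1}^{N+1}\chi_m\big(U_{\theta_m}(k_{m-1})-U_{\theta_{m-1}}(k_{m-1})\big)+\sum_{m=1}^{N}\chi_m\big(U_{\theta_m}(k_m)-U_{\theta_m}(k_{m-1})\big).
\]
Given $\Filt_T$, the probability of a history of length $m-1$ is $\Filt_{\theta_{m-1}}$-measurable. We may thus apply optional sampling to each history separately. In conditional expectation, the $m$th term of the first sum is at least
\[
-\chi_m\sum_{d\in D\cap(\theta_{m-1},\theta_m]}\Delta_d(k_{m-1}),
\]
and the $m$th term of the second sum is at least $\chi_m\Delta_{\theta_m}(k_{m-1})\geq0$. Each interval $(\theta_{m-1},\theta_m]$ contains at most one point of $D$, and the last one contains none. Every negative term is therefore offset by the round which follows it, with total error at most $\ep_\delta$.
\end{proof}

Take $\Psi=\Phi$. A Borel choice of optimal mixed actions in the matrices $U^k_s$ is a policy to which Lemma \ref{lem:verif} applies against every $\beta$. Hence, in any filtration,
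\begin{gather}\label{eq:bounds}
\lV_t(k)\ \leq\ \text{maximin}\ \leq\ \text{minimax}\ \leq\ \uV_t(k).
\end{gather}
A value will thus exist as soon as solutions are unique.

\subsection{Randomised Strategies}\label{sec:mixed}

\begin{definition}
A (three-legged) \emph{spider martingale} is an adapted process $\rho=(\rho^1,\rho^2,\rho^3)$ with $\rho_0=0$, such that the coordinates are non-negative, at most one of them is positive at any time, and the differences $\rho^i-\rho^j$ are martingales.
\end{definition}

If $e_1,e_2,e_3$ are unit vectors in the plane with sum zero, the last requirement says that $\sum_i\rho^ie_i$ is a martingale.

\begin{assumption}\label{ass:main}
Every $\FF$-martingale is continuous, and every spider martingale is identically zero.
\end{assumption}

The augmented filtration of a Brownian motion in $\R^d$ satisfies Assumption \ref{ass:main}; this is Tsirelson's theorem \cite{tsirelson} in the form given in \cite{beksy}. Walsh's Brownian motion on three equally likely rays is a non-zero spider martingale, so its filtration violates the assumption. Neither fact is used in the proofs below.

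\subsubsection{Auxiliary Results}

The \emph{drift} of a continuous semimartingale is the signed measure generated by its finite variation part. If $P\geq0$ is a continuous semimartingale, then
\[
d\ell(P):=\I_{\{P=0\}}\,dP
\]
is a non-negative measure, namely half the local time at zero, and it equals the drift of $P$ restricted to $\{P=0\}$; see \cite[Theorem VI.1.7]{ry}. We also need a local version:
\begin{gather}\label{eq:locmin}
\begin{minipage}{0.85\textwidth}
\emph{If a continuous semimartingale $P$ vanishes on a predictable set $G$ and is non-negative near every time in $G$, then its drift is non-negative on $G$.}
\end{minipage}
\end{gather}
To see this, write $P=P^+-P^-$ and recall that a continuous semimartingale has no drift on an interval where it is constant. Below, the minimum of increasing processes means the minimum of the associated measures.

The construction in the next proof, which obtains a spider martingale from a last exit time, follows an idea of \cite{beksy}.

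\begin{lemma}\label{lem:three}
Let Assumption \ref{ass:main} hold. If $P^1,P^2,P^3$ are non-negative continuous semimartingales, at most one of which is positive at any time, then
\[
\ell(P^1)\wedge\ell(P^2)\wedge\ell(P^3)=0.
\]
\end{lemma}

\begin{proof}
Suppose that this minimum, denoted by $\ell$, is not zero. For a rational $r\in(0,T)$, let $g_r$ be the last zero of $P^1+P^2+P^3$ in $[0,r]$, with $g_r=0$ if there is none. On the event $B^{i,r}:=\{P^i_r>0,\ g_r>0\}$, the time $g_r$ is the left endpoint of the excursion of $P^i$ which straddles $r$. Let $a^{i,r}$ be the dual predictable projection of the increasing process $\I_{B^{i,r}}\I_{\{g_r\leq\,\cdot\,\}}$. The measure $da^{i,r}$ is carried by $(0,r)$. If $r'<r$, then on $B^{i,r}\cap\{g_r<r'\}$ the event $B^{i,r'}$ occurs and $g_{r'}=g_r$. Consequently,
\begin{gather}\label{eq:mono}
da^{i,r}\leq da^{i,r'}\quad\text{on }(0,r').
\end{gather}

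Choose predictable densities $\dot a^{i,r}$ with respect to one predictable increasing process which dominates $\ell$ and all the $a^{i,r}$ in the sense of absolute continuity. Let $G^i$ be the predictable set of positive times at which $\dot a^{i,r}=0$ for every $r$. Then
\[
\P\big(B^{i,r}\cap\{g_r\in G^i\}\big)=\E\int\I_{G^i}\,da^{i,r}=0,
\]
so almost surely no excursion of $P^i$ starts in $G^i$. Let $\gamma_t$ be the last zero of $P^i$ before $t$, or $0$ if there is none. The balayage formula \cite[Theorem VI.4.2]{ry} gives
\[
0=\I_{G^i}(\gamma_t)P^i_t=\int_0^t\I_{G^i}(\gamma_s)\,dP^i_s .
\]
We integrate $\I_{\{P^i=0\}}$ against this identity. Since $\gamma_s=s$ for $\ell(P^i)$-almost every $s$, it follows that $\ell(P^i)$ does not charge $G^i$.

Thus, for $\ell$-almost every $s$ and each $i$, there is a rational $r_i>s$ with $\dot a^{i,r_i}_s>0$. By \eqref{eq:mono}, the smallest $r_i$ serves for all three indices. There is therefore a fixed rational $r$ for which the continuous increasing process
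\[
a:=\ell\wedge a^{1,r}\wedge a^{2,r}\wedge a^{3,r}
\]
is not zero. Let $\kappa^i:=da/da^{i,r}$, chosen predictable with values in $[0,1]$, and set
\[
\zeta^i:=\kappa^i_{g_r}\I_{B^{i,r}},\qquad \rho^i_t:=\E\big(\zeta^i\I_{\{g_r\leq t\}}\,|\,\Filt_t\big).
\]
The dual predictable projection of $\zeta^i\I_{\{g_r\leq\,\cdot\,\}}$ is $a$, so $\rho^i-a$ is a martingale. In particular, $\rho^i$ has a continuous version, $\rho^i_0=0$, and the differences $\rho^i-\rho^j$ are martingales.

Fix $t$. As $a$ is continuous, $\zeta^i\I_{\{g_r=t\}}=0$ almost surely. The variable $\zeta^i\I_{\{g_r<t\}}$ vanishes outside the event $\{P^i_{t\wedge r}>0\}\in\Filt_t$, and hence so does $\rho^i_t$. These three events are disjoint. So $\rho$ is a spider martingale with $\E\rho^i_T=\E a_T>0$, which is a contradiction.
\end{proof}

For finitely many numbers $x_i$, let $\mr_i x_i:=\frac12(\max_i x_i+\min_i x_i)$. The next lemma is a stochastic relative of an inequality of Eremenko and Sodin \cite{es} for subharmonic functions with disjoint supports in the plane.

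\begin{lemma}\label{lem:mid}
Let Assumption \ref{ass:main} hold and let $X^1,\dots,X^n$ be continuous submartingales. Then the drift of $\mr_j X^j$ is non-negative on $G:=\{X^1=\dots=X^n\}$.
\end{lemma}

\begin{proof}
For $n\leq2$, the process $\mr_jX^j$ is itself a submartingale. Let $n\geq3$ and argue by induction. For $i=1,2,3$, put
\[
P^i:=\min_{j\neq i}X^j-\min_jX^j,\qquad Q^i:=\max_jX^j-\max_{j\neq i}X^j .
\]
These processes are non-negative and vanish on $G$. Also, $P^i>0$ only when $X^i$ is strictly the smallest. By Lemma \ref{lem:three}, we can cover $[0,T]\times\Omega$ by predictable sets $G^1,G^2,G^3$ such that $\ell(P^i)$ does not charge $G^i$. Now
\[
2\mr_jX^j=2\mr_{j\neq i}X^j+Q^i-P^i .
\]
On $G\cap G^i$, the first term on the right has non-negative drift by the induction hypothesis. So has the second, by \eqref{eq:locmin}, while the third has no drift.
\end{proof}

The lemma also applies on a subinterval of $[0,T]$, since a submartingale can be continued as a martingale on either side.

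The next step is deterministic. We show that the function $\tp(x-y)$ can be touched from below, at every point, by one of countably many functions to which Lemma \ref{lem:mid} applies. Let $\cA,\cB\subseteq\R^K$ be arbitrary sets. A \emph{certificate} consists of two finite non-empty families of functions
\[
\phi_i(x)=\tp(x-b_i)+\lambda_i,\qquad \psi_j(y)=\tp(a_j-y)+\mu_j,
\]
where $b_i\in\cB$, $a_j\in\cA$ and $\lambda_i,\mu_j\in\R$. Its \emph{domain} is the set of $(x,y)\in\cA\times\cB$ such that
\begin{align}
&\phi_i(x)+\psi_j(y)=\tp(x-y)&&\text{for all $i,j$,}\label{eq:cert1}\\
&\mr_i\phi_i(u)+\mr_j\psi_j(w)\leq\tp(u-w)&&\text{for all $(u,w)\in\cA\times\cB$ near $(x,y)$.}\label{eq:cert2}
\end{align}
The domain is the intersection of a relatively closed and a relatively open subset of $\cA\times\cB$. By \eqref{eq:cert1}, all the $\phi_i$ agree on it, and so do all the $\psi_j$.

\begin{lemma}\label{lem:cover}
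The set $\cA\times\cB$ is covered by the domains of countably many certificates.
\end{lemma}

\begin{proof}
Call $\Sigma\subseteq\cA\times\cB$ an \emph{$r$-cell} if there are a set $K^*\subseteq K$, a partition of $K^*$ into $r$ classes and a vector $c\in\R^K$ such that, for all $(x,y)\in\Sigma$,
\[
\argmax(x-y)=K^*\quad\text{and}\quad x-c\text{ is constant on each class.}
\]
Then $y-c$ is also constant on each class. Using singletons as classes, we see that $\cA\times\cB$ is a finite union of cells. We prove by induction on $r$ that every $r$-cell $\Sigma$ is covered by countably many domains. Points are written $z=(x,y)$, $z'=(x',y')$, and so on.

\smallskip
\noindent\emph{Step 1: subdivision.} For a class $C$, let $\cS_C(y)$ be the family of sets $S$ such that every neighbourhood of $y$ contains some $b\in\cB$ with $\argmax_C(c-b)=S$. Let $\cT_C(x)$ be the family of sets $S$ such that every neighbourhood of $x$ contains some $a\in\cA$ with $\argmax_C(a-c)=S$. Both families contain $C$. They take finitely many values, so after splitting $\Sigma$ we may assume that they do not depend on $z\in\Sigma$. We write $\cS_C$ and $\cT_C$.

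Split $\Sigma$ further into countably many pieces, on each of which, for some $n$, the coordinates of $x-y$ outside $K^*$ are at most $\tp(x-y)-1/n$, and $|y-y'|<1/(2n)$ for any two points. We may then assume that
\begin{gather}\label{eq:classes}
\argmax(x-y')=\argmax_{K^*}(x-x')\qquad\text{for all }z,z'\in\Sigma .
\end{gather}
This set is a union of classes. Write $z\succ_Cz'$ if it is the single class $C$. Let $\Sigma_C$ be the set of $z\in\Sigma$ such that $z''\succ_Cz\succ_Cz'$ for some $z',z''\in\Sigma$.

\smallskip
\noindent\emph{Step 2: each $\Sigma_C$ is covered.} Take $z''\succ_Cz\succ_Cz'$. For each $S\in\cS_C$, choose $b_S\in\cB$ with $\argmax_C(c-b_S)=S$, so close to $y'$ that $\argmax(x-b_S)\subseteq C$. Since $x-c$ is constant on $C$, we have $\argmax(x-b_S)=S$. Therefore
\[
\phi_S(u):=\tp(u-b_S)-\tp_C(c-b_S)\quad\text{equals}\quad\tp_S(u-c)\quad\text{for $u$ near $x$.}
\]
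Likewise, for each $S\in\cT_C$, choose $a_S\in\cA$ with $\argmax_C(a_S-c)=S$, so close to $x''$ that $\argmax(a_S-y)\subseteq C$. Then
\[
\psi_S(w):=\tp(a_S-w)-\tp_C(a_S-c)\quad\text{equals}\quad\tp_S(c-w)\quad\text{for $w$ near $y$.}
\]
Condition \eqref{eq:cert1} holds at $z$, because $x-c$ and $c-y$ are constant on $C\subseteq K^*$.

Let $(u,w)\in\cA\times\cB$ be close to $z$. The set $S:=\argmax_C(c-w)$ then belongs to $\cS_C$, and
\[
\tp(u-w)\geq\tp_S(u-w)=\tp_S(u-c)+\tp_C(c-w)\geq\min_{S'\in\cS_C}\phi_{S'}(u)+\max_{S'\in\cT_C}\psi_{S'}(w).
\]
Using $\argmax_C(u-c)\in\cT_C$ instead, we get the same bound with the minimum and the maximum exchanged. The average of the two bounds is \eqref{eq:cert2}.

The inclusions $\argmax(x-b_S)\subseteq C$ and $\argmax(a_S-y)\subseteq C$ persist when $z$ moves slightly within $\Sigma$, and nothing else about $z\in\Sigma$ was used. So the domain of this certificate contains a neighbourhood of $z$ in $\Sigma$. Countably many such neighbourhoods cover $\Sigma_C$.

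\smallskip
\noindent\emph{Step 3: the remainder.} If $r=1$, then $z\succ_{K^*}z$ for every $z\in\Sigma$, and nothing remains. Let $r\geq2$. For a point $z\in\Sigma\setminus\bigcup_C\Sigma_C$ and each class $C$, either no point of $\Sigma$ lies above $z$ for $\succ_C$, or no point lies below it. Recording one valid alternative for each class divides these points into at most $2^r$ sets. No two points of such a set $\Sigma^\circ$ are related by any $\succ_C$.

Fix $z^\circ\in\Sigma^\circ$. By \eqref{eq:classes}, for each $z\in\Sigma^\circ$ the vector $x-x^\circ$, which is constant on every class, takes the same value on two different classes. Merging these two classes and replacing $c$ by $x^\circ$, we see that $\Sigma^\circ$ is a finite union of $(r-1)$-cells. The induction hypothesis completes the proof.
\end{proof}

\begin{proposition}\label{prop:diag}
Let Assumption \ref{ass:main} hold. Let $U$ and $W$ be continuous adapted processes on $[t,s]$ with values in $\cA$ and $\cB$, respectively, such that $\sup|U|$ and $\sup|W|$ are integrable. Suppose that $\tp(U-b)$ is a submartingale for each $b\in\cB$, and that $\tp(a-W)$ is a submartingale for each $a\in\cA$. Then
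\[
\tp(U_t-W_t)\leq\E\big(\tp(U_s-W_s)\,|\,\Filt_t\big).
\]
\end{proposition}

\begin{proof}
The process $H:=\tp(U-W)$ is continuous, and $\sup|H|$ is integrable. Its Snell envelope on $[t,s]$ therefore has the form $\widehat H=M-A$, where $M$ is a martingale and $A$ is continuous, increasing and carried by $\{\widehat H=H\}$; see \cite{elkaroui}. By assumption, $M$ is continuous. It suffices to show that $A$ is constant, for then $H_t\leq\widehat H_t=\E(H_s\,|\,\Filt_t)$.

Fix a certificate. Let $G$ be the predictable set on which $\widehat H=H$ and $(U,W)$ lies in the domain of the certificate. The processes $\phi_i(U)$ and $\psi_j(W)$ are continuous submartingales, so
\[
P:=\widehat H-\mr_i\phi_i(U)-\mr_j\psi_j(W)
\]
is a continuous semimartingale. By \eqref{eq:cert1} it vanishes on $G$, and by \eqref{eq:cert2} it is non-negative near every time in $G$. In view of \eqref{eq:locmin}, its drift is non-negative on $G$. On the other hand, Lemma \ref{lem:mid} shows that this drift is at most $-dA$ on $G$. Hence $dA$ does not charge $G$. By Lemma \ref{lem:cover}, countably many such sets cover $\{\widehat H=H\}$.
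\end{proof}

\subsubsection{Sufficiency of Assumption \ref{ass:main}}

Let $\Psi$ again be a Shapley operator with $\Psi\xi=\xi$, and let $F=F(\Psi)$. Write $\osc[t,s]:=\max_{u,v\in[t,s]}|R_u-R_v|$, which is read as $0$ if $E$ is empty.

\begin{lemma}\label{lem:cont}
If all martingales are continuous, then every solution $V$ has a continuous modification, and $\sup_t|V_t|\in L^2$ for this modification.
\end{lemma}

\begin{proof}
Let $Q\subset[0,T]$ be countable and dense, with $0,T\in Q$. Say that a function $f$ on $Q$ \emph{only jumps up} if it has finite one-sided limits everywhere, with $f(u-)\leq f(u+)$ for all $u$, and $f(u-)\leq f(u)\leq f(u+)$ for $u\in Q$. Inequalities which have no meaning at the endpoints are omitted.

Almost every path of a submartingale $Z$ on $Q$ only jumps up. Indeed, the right limits form a c\`adl\`ag submartingale, which is the sum of a continuous local martingale and an increasing process. Moreover, for fixed $u$ we have $Z_u\leq Z_{u+}$ and $Z_{u-}\leq\E(Z_u\,|\,\Filt_{u-})=Z_u$.

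Fix $p\in F$ and $t\in Q$. By \eqref{eq:sub} and \eqref{eq:super},
\[
Z_u:=|V_u-p|\vee\max_{t\leq v\leq u}\ \max_{e\in E}|R_v(e)-p(e)|,\qquad u\in[t,T],
\]
is a submartingale. It differs from $|V_u-p|$ by at most $\osc[t,u]$. Since $t\in Q$ is arbitrary and $R$ is continuous, $|V-p|$ only jumps up. Almost surely this holds for all $p$ in a countable dense subset of $F$, and hence for all $p\in F$.

Fix such a path and a time $u$. Let $p\in F$ be a cluster point of $V_v$ as $v\downarrow u$ in $Q$, or let $p=V_T$ if $u=T$. Then $|V-p|$ has right limit (or final value) zero at $u$. So its left limit at $u$ is zero too, as is its value when $u\in Q$. The path on $Q$ therefore extends continuously to $[0,T]$. As any given time can be added to $Q$, the extension is a modification of $V$. The last claim follows from Doob's inequality on taking $p=0$ and $s=T$ in \eqref{eq:sub} and \eqref{eq:super}.
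\end{proof}

\begin{proposition}\label{prop:unique}
Under Assumption \ref{ass:main}, there is exactly one solution for $\Psi$, up to modification. In particular, $\lV=\uV$.
\end{proposition}

\begin{proof}
Existence was shown in Proposition \ref{prop:perron}. Let $V$ and $V'$ be continuous solutions and put $H:=\tp(V-V')$. Fix $t<s$. For $u\in[t,s]$, let $U_u:=V_u$ and $W_u:=V'_u$ on $K_0$, and let
\[
U_u(e):=\max_{t\leq v\leq u}R_v(e),\qquad W_u(e):=\min_{t\leq v\leq u}R_v(e),\qquad e\in E.
\]
Let $\cA$ and $\cB$ consist of the vectors $p+c$ and $p-c$, respectively, where $p\in F$ and $c\geq0$ vanishes on $K_0$. Then $U$ takes values in $\cA$ and $W$ in $\cB$. For $b=p-c\in\cB$, we have
\[
\tp(U_u-b)=\tp(V_u-p)\vee\max_{t\leq v\leq u}\tp_E(R_v-b).
\]
This is a submartingale by \eqref{eq:sub}, because $b\leq p$. Similarly, \eqref{eq:super} shows that $\tp(a-W)$ is a submartingale for $a\in\cA$. Proposition \ref{prop:diag} now yields
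\[
H_t\leq\E\big(H_s\vee\osc[t,s]\,|\,\Filt_t\big).
\]
Iterating along a partition $t=t_0<\dots<t_n=T$ and using $H_T=0$, we obtain
\[
H_t\leq\E\big(\max_m\osc[t_{m-1},t_m]\,|\,\Filt_t\big).
\]
The right-hand side tends to zero in $L^1$ with the mesh. Hence $V_t\leq V'_t$, and the roles of $V$ and $V'$ can be exchanged.
\end{proof}

\subsubsection{Necessity of Assumption \ref{ass:main}}

We use two sets of rules. In both of them $E$ is empty, the transitions are deterministic, and in each state at most one player has a choice, so that $\Phi^-=\Phi=\Phi^+$. For a starting time $t$, let $\pi_n$ be the clock with two rounds at each of the dates $t+m(T-t)/n$, $m=0,\dots,n$. Let $\pi'_n$ be the same clock with one more round at time $t$.

\begin{proposition}\label{prop:nec}
If Assumption \ref{ass:main} fails, then there are a recursive game with bounded payoffs and at most six states, and a starting point $(t,k)$, such that
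\begin{gather}\label{eq:gap}
\P\Big(\liminf_nV^{\pi_n}_t(k)>\limsup_nV^{\pi'_n}_t(k)\Big)>0 .
\end{gather}
\end{proposition}

\begin{proof}
(a) Suppose first that some martingale is discontinuous. By truncation and Doob's maximal inequality, some bounded martingale is discontinuous. After changing its sign if necessary and subtracting a rational constant, we obtain a bounded martingale $M$ and rationals $t<T$ and $\ep>0$ such that the event
\[
B:=\{\text{for some }u\in(t,T],\ M\leq-\ep\text{ on }[t,u)\text{ and }M_u>\ep\}
\]
has positive probability.

Take four states $a,b,x,y$, of which $x$ and $y$ are absorbing. At $a$, the max-player chooses between $x$ and $b$. At $b$, the min-player chooses between $y$ and $a$. The payoffs
\[
\xi(a)=M_T^+,\qquad\xi(b)=-M_T^+,\qquad\xi(x)=M_T,\qquad\xi(y)=-M_T
\]
satisfy $\Phi\xi=\xi$. Start from $(t,a)$. By optional sampling, a move to $x$ or $y$ at date $u$ may be counted as paying $M_u$ or $-M_u$. Let $B_n$ be the event that $M>\ep$ at some date of $\pi_n$ and $M\leq-\ep$ at all earlier dates. By right-continuity, $B\subseteq\liminf_nB_n$.

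Under $\pi_n$, the max-player has the first move at every date. Let him move to $x$ at the first date at which $M\geq0$. Whatever the opponent does, the payoff is non-negative, and it is at least $\ep$ on $B_n$. Hence $\liminf_nV_t^{\pi_n}(a)\geq\ep\,\P(B\,|\,\Filt_t)$.

Under $\pi'_n$, the min-player has the first move at every date after $t$. By moving to $y$ at the first date at which $M\geq0$, he ensures in the same way that $\limsup_nV^{\pi'_n}_t(a)\leq-\ep\,\P(B\,|\,\Filt_t)$ on $\{M_t<0\}$. This event contains $B$, so \eqref{eq:gap} holds.

\smallskip
\noindent (b) Suppose now that all martingales are continuous and that $\rho$ is a non-zero spider martingale. Each $\rho^i=(\rho^i-\rho^j)^+$, $j\neq i$, is a continuous submartingale. By stopping, we may assume that $\rho$ is bounded. The variable
\[
c_u:=\E(\rho^i_T-\rho^i_u\,|\,\Filt_u)
\]
does not depend on $i$, and $\E c_0>0$.

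Take six states $a_1,a_2,a_3,b_1,b_2,b_3$. From $a_i$, the max-player moves to some $b_j$ with $j\neq i$. From $b_j$, the min-player moves to some $a_i$ with $i\neq j$. The players thus take turns to move a token around a hexagon. Define
\[
x_u(b_j):=\rho^j_u,\qquad x_u(a_i):=\sum_{j\neq i}\rho^j_u .
\]
Since at most one coordinate of $\rho_u$ is positive, we have $x_u(a_i)=\max_{j\neq i}x_u(b_j)$ and $x_u(b_j)=\min_{i\neq j}x_u(a_i)$. That is, $\Phi x_u=x_u$. Let $\xi:=x_T$ and start from $(0,a_1)$. We have
\[
\E(\xi(a_i)\,|\,\Filt_u)=x_u(a_i)+2c_u,\qquad \E(\xi(b_j)\,|\,\Filt_u)=x_u(b_j)+c_u .
\]
The $a$-coordinates of $\Phi^2w$ depend only on the $a$-coordinates of $w$, and likewise for the $b$-coordinates. As $x_u+2c_u$ and $x_u+c_u$ are fixed by $\Phi$, it follows that $\E(\xi\,|\,\Filt_u)$ is fixed by $\Phi^2$. Since $x_0=0$, the recursion \eqref{eq:back} gives
\[
V^{\pi_n}_0(a_1)=2c_0,\qquad V^{\pi'_n}_0(a_1)=c_0
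\]
for every $n$, which proves \eqref{eq:gap}.
\end{proof}

Putting sufficiency and necessity together gives the main result.

\begin{theorem}\label{thm:main}
Let $\FF$ be a filtration on $[0,T]$ satisfying the usual conditions. For recursive games in the sense of Definition \ref{def:game}, the following statements are equivalent.

\noindent (i) Every $\FF$-martingale is continuous, and every three-legged spider martingale is identically zero.

\noindent (ii) Every subgame of every recursive game has a value in the sense of Definition \ref{def:value}.

\noindent (iii) In every subgame of every recursive game, the values $V^{\pi_n}_t(k)$ converge almost surely along every sequence of deterministic clocks with vanishing mesh.

When they hold, the value process has a continuous modification and is the unique solution for $\Phi$. In particular, it depends on the actions and transitions only through the set $F(\Phi)$.
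\end{theorem}

\begin{proof}
Proposition \ref{prop:unique} and \eqref{eq:bounds} show that (i) implies (ii), and together with Lemma \ref{lem:cont} they give the final assertions. By \eqref{eq:sandwich}, (ii) implies (iii). If (i) fails, we interlace the two sequences of clocks in Proposition \ref{prop:nec} to see that (iii) fails.
\end{proof}

\begin{remark}
The three statements are unaffected by an equivalent change of probability. Suppose that (i) holds under $\P$, and let $\mathbb Q\sim\P$. Then $\mathbb Q$-martingales are continuous $\P$-semimartingales. The coordinates of a spider martingale under $\mathbb Q$ have a common $\mathbb Q$-drift. It is carried by $\{\rho=0\}$, because elsewhere some coordinate is locally constant. So it equals each $\ell(\rho^i)$, and it vanishes by Lemma \ref{lem:three}. Hence $\rho=0$. Theorem \ref{thm:main} thus gives a value under every law equivalent to Wiener measure, including those for which the filtration is not generated by any Brownian motion \cite{dfst}.
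\end{remark}

\begin{remark}
Continuity of $R$ cannot be relaxed to the c\`adl\`ag property, even in the trivial filtration. In the four-state game, make $x$ and $y$ terminal and let $R=(M,-M)$, where $M$ is deterministic and jumps from $-1$ to $1$ at $T/2$. Part (a) of the last proposition's proof then shows that there is no value.
\end{remark}

\subsection{Pure Strategies}\label{sec:pure}

Guo \cite{guo} decides whether an unordered Dynkin game has a pure value by solving an auxiliary ordered game. Its counterpart here is the Shapley operator
\[
\Phi^0x:=\Phi^-x\vee(x\wedge\Phi^+x).
\]
It describes rules under which a round takes place only if a player asks for it, and that player must reveal his action first. We have $\Phi^-\leq\Phi^0\leq\Phi^+$ and
\begin{gather}\label{eq:fzero}
F(\Phi^0)=\{x:\Phi^-x\leq x\leq\Phi^+x\}\supseteq F(\Phi^-)\cup F(\Phi^+).
\end{gather}

\begin{theorem}\label{thm:pure}
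Let Assumption \ref{ass:main} hold, and consider a recursive game with $\Phi^-\xi=\xi=\Phi^+\xi$. Let $V^-$, $V^0$ and $V^+$ be the solutions for $\Phi^-$, $\Phi^0$ and $\Phi^+$.

\noindent (i) The pure maximin and pure minimax of the subgame starting at $(t,k)$ are $V^-_t(k)$ and $V^+_t(k)$, and $V^-\leq V^0\leq V^+$.

\noindent (ii) All subgames have a pure value if and only if
\begin{gather}\label{eq:isaacs}
\Phi^-V^0_t=\Phi^+V^0_t\quad\text{almost surely, for every }t\in[0,T].
\end{gather}
In this case the value process is $V^0$.
\end{theorem}

\begin{proof}
(i) Let $U$ be a lower guarantee for $\Phi^-$. Choosing the first maximin row of each matrix $U^k_s$ defines a pure policy to which Lemma \ref{lem:verif} applies. So the pure maximin is at least $V^-_t(k)$.

Conversely, let $\alpha$ be any pure policy and let $W$ be an upper guarantee for $\Phi^-$. At date $s$ and state $k$, let the min-player choose the first column which minimises $W^k_s(\alpha_s(k),\cdot)$. The resulting entry is at most $\Phi^-W_s(k)$. Applying Lemma \ref{lem:verif} with clocks of vanishing mesh, we see that $\alpha$ secures at most $W_t(k)$. By Proposition \ref{prop:unique}, the essential infimum over $W$ is $V^-_t(k)$. The pure minimax is treated symmetrically.

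Finally, a lower guarantee for one operator is a lower guarantee for any larger operator. Hence $V^-\leq V^0\leq V^+$.

\noindent (ii) If $V^-=V^+$, then $V^0$ equals both and is fixed by $\Phi^-$ and $\Phi^+$. This gives \eqref{eq:isaacs}. Conversely, \eqref{eq:isaacs} and \eqref{eq:fzero} imply that $V^0_t\in F(\Phi^-)\cap F(\Phi^+)$. The process $V^0$ satisfies \eqref{eq:sub} and \eqref{eq:super} for every $p$ in the larger set $F(\Phi^0)$. It is thus a solution for both $\Phi^-$ and $\Phi^+$, and Proposition \ref{prop:unique} yields $V^-=V^0=V^+$.
\end{proof}

\begin{example}
Return to the Dynkin game of Example \ref{ex:dynkin}, with all coordinates of $\xi$ equal. A vector $(v,X,Y,Z)$ belongs to $F(\Phi^0)$ exactly when $X\wedge Z\leq v\leq Y\vee Z$. For such a vector, the matrix has a pure saddle point exactly when $X\wedge Y\leq v\leq X\vee Y$.

The value of the ordered Dynkin game with barriers $X\wedge Z$ and $Y\vee Z$ is a submartingale until it comes within $\ep$ of the lower barrier, and a supermartingale until it comes within $\ep$ of the upper one \cite{lm}. If $p\in F(\Phi^0)$ has non-terminal coordinate $v$, then
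\[
(X_u\wedge Z_u)-v\leq\tp_E(R_u-p),\qquad v-(Y_u\vee Z_u)\leq\tp_E(p-R_u).
\]
Optional sampling now gives \eqref{eq:sub} and \eqref{eq:super}. So this value is the non-terminal coordinate of $V^0$, and \eqref{eq:isaacs} is the condition of \cite[Theorem 3.15]{guo}.
\end{example}

\begin{remark}
Guo's theorem covers c\`adl\`ag payoffs in any filtration, so it is not contained in Theorem \ref{thm:pure}. With several states, however, Assumption \ref{ass:main} cannot be weakened. The games of Proposition \ref{prop:nec} satisfy $\Phi^-=\Phi^+$ everywhere, yet they have no value, pure or randomised.
\end{remark}

\end{document}
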